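\documentclass[10pt,aps,pra,twocolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{hyperref}
\allowdisplaybreaks
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{Black-Box Depth Thresholds for Distinguishability Measures\\ of Evolved Quantum Boltzmann Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The information matrices of an evolved quantum Boltzmann machine can be estimated by circuits that each contain a constant number of Hamiltonian evolutions. We determine how far this extends to the distinguishability of two machines, when thermal samples are supplied and the evolutions are black boxes. We prove that estimating the trace distance or the Uhlmann fidelity of two $n$-qubit machines to additive error $\eps$ takes $\Omega(2^{n/10})$ evolutions in the worst case if no circuit has more than $c/\eps$ layers of them and $2^n\geq C/\eps^2$, where $c,C>0$ are constants. The circuits may be arbitrarily wide and chosen adaptively, and the thermal Hamiltonian may be a known single-qubit operator. Conversely, $\operatorname{poly}(1/\eps)$ circuits with $O(1/\eps)$ evolutions each suffice, in every dimension and at every temperature. We also find the threshold for the trace functionals of the $\alpha$-$z$ R\'enyi divergences with $0<\alpha<1$ and $z\geq\max\{\alpha,1-\alpha\}$: it is $\Theta(\eps^{-1/(2z)})$ for noninteger $z$ and constant for integer $z$. The lower bounds follow from a general theorem, proved by a no-cloning argument, on the spectral information that shallow circuits can extract from an unknown unitary.
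\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Motivation}

Many tasks in quantum learning require knowing how well two states can be told apart. For general efficiently preparable states, estimating the trace distance or the fidelity is hard for quantum statistical zero knowledge~\cite{Watrous}, and general-purpose estimators have costs that grow with the rank or the dimension~\cite{WZ,Patel,CGW}. It is therefore useful to identify families of states for which the task is easier.

Minervini, Patel, and Wilde~\cite{MPW} proposed one such family. Given Hamiltonians $G(\theta)=\sum_{j=1}^J\theta_jG_j$ and $H(\phi)=\sum_{\ell=1}^K\phi_\ell H_\ell$ on $n$ qubits, their \textit{evolved quantum Boltzmann machine} is the state
\begin{align}
\omega(\theta,\phi)&\coloneqq e^{-iH(\phi)}\rho(\theta)e^{iH(\phi)},\\
\rho(\theta)&\coloneqq e^{-G(\theta)}/\Tr[e^{-G(\theta)}].
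\end{align}
For generators that are Hermitian and unitary, they estimated its Fisher--Bures, Wigner--Yanase, and Kubo--Mori information matrices from copies of $\rho(\theta)$ or of its purification. Each of their circuits contains at most eight black-box evolutions, and higher precision requires only more repetitions. Wilde extended the approach to the $\alpha$-$z$ information matrices~\cite{Wilde}.

Information matrices describe infinitesimally close states. Ref.~\cite{MPW} asks whether the relative entropy, trace distance, and fidelity of two machines can also be estimated efficiently. The relative entropy reduces to energies and log-partition functions, which short circuits can estimate when thermal samples are available along a path of parameters (see~\cite[Section~X]{HLW}). For the trace distance, there is an efficient test that separates very close thermal states of local Hamiltonians from distant ones~\cite{Bluhm}, but it does not estimate the distance.

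Here we ask which distinguishability measures are within reach of short circuits, and how deep the circuits must be for the others.

\subsection{Main results}

We refer to one controlled evolution, of any duration, as a \textit{call}. A protocol has \textit{depth} $k$ if each of its circuits has at most $k$ layers of parallel calls and only classical information passes from one circuit to the next.

Our main result is a lower bound (Theorem~\ref{thm:lower}). For $2^n\geq C/\eps^2$, a protocol of depth at most $c/\eps$ needs $\Omega(2^{n/10})$ calls in the worst case to estimate the trace distance or the Uhlmann fidelity to additive error $\eps$. The hard instances have $J=K=1$, with $G_1$ a known single-qubit Pauli operator and $H_1$ an unknown Hermitian unitary. Their thermal states, purifications, and partition functions are thus all trivial. For the trace distance any fixed $\theta>0$ will do, with $c$ depending on $\theta$. For the fidelity we take $\theta$ of order $\ln(1/\eps)$.

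Our second result shows that this depth is optimal up to a constant factor (Theorem~\ref{thm:upper}). At depth $O(1/\eps)$, both quantities can be estimated with $\operatorname{poly}(1/\eps)$ calls and thermal samples, regardless of dimension and temperature. The cost therefore drops from exponential in $n$ to independent of $n$ when the depth grows by a constant factor. The same two theorems determine the threshold for the $\alpha$-$z$ R\'enyi functionals in the range~\eqref{eq:range}. Table~\ref{tab:results} collects the results.

\begin{table*}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}\hline\hline
Quantity & Threshold depth & Reference\\\hline\hline
Fisher--Bures, Wigner--Yanase, Kubo--Mori matrix elements & at most $8$ & \cite{MPW}\\\hline
$Q_{\alpha,z}$ with integer $z$, including Petz--R\'enyi; Holevo fidelity & $O(1)$ & Theorem~\ref{thm:upper}\\\hline
$Q_{\alpha,z}$ with noninteger $z$, including sandwiched R\'enyi & $\Theta(\eps^{-1/(2z)})$ & Theorems~\ref{thm:lower} and~\ref{thm:upper}\\\hline
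Uhlmann fidelity; trace distance & $\Theta(1/\eps)$ & Theorems~\ref{thm:lower} and~\ref{thm:upper}\\\hline\hline
\end{tabular}
\caption{Worst-case black-box depth needed for additive error $\eps$ with a number of calls that is subexponential in $n$. The first row assumes Hermitian unitary generators and polynomially bounded parameters. The pair $(\alpha,z)$ is fixed and satisfies~\eqref{eq:range}.}
\label{tab:results}
\end{table*}

Our lower bound applies to every method that, like those of~\cite{MPW}, uses the generators only through evolutions and thermal samples. It does not apply to methods that exploit an explicit local description of the generators.

Several kinds of lower bounds are related to ours. Moment matching is a standard tool for nonsmooth functionals in statistics~\cite{LNS,CL}, and it has been applied to copies of unknown quantum states~\cite{Wang,Liu}. Those bounds do not allow evolution under the logarithm of the state, which removes all dependence on dimension by Theorem~\ref{thm:upper}. Query lower bounds of the order of an approximation degree are known for matrix functions~\cite{MS} and for normalized traces in the one-clean-qubit model~\cite{ZS}. They do not rule out trading depth for polynomially many additional queries. Exponential penalties for limited depth or memory are known for oracle separations~\cite{CCL,CM}, parallel fast-forwarding~\cite{Chia}, and some learning tasks~\cite{ACQ,CCHL}. Theorem~\ref{thm:moments} below obtains such a penalty from any pair of moment-matched eigenvalue distributions, allowing both parallel queries and classical adaptivity.

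\subsection{Paper organization}

Section~\ref{sec:defs} defines the measures and the access model. Section~\ref{sec:lower} presents the lower bound, and Section~\ref{sec:upper} presents the matching algorithms. Section~\ref{sec:special} specializes both to the divergences used in~\cite{MPW}, and Section~\ref{sec:conclusion} lists open questions. The main text explains the ideas, and the appendices contain the proofs.

\section{Definitions of the measures and the access model}
\label{sec:defs}

\subsection{Distinguishability measures}

Throughout, we fix $\alpha$ and $z$ such that
\begin{equation}
0<\alpha<1,\qquad z\geq\max\{\alpha,1-\alpha\},
\label{eq:range}
\end{equation}
and we set $\kappa\coloneqq\min\{\alpha,1-\alpha\}$. All constants depend at most on $\alpha$ and $z$. For positive operators $A$ and $B$, define
\begin{align}
T(A,B)&\coloneqq\tfrac12\|A-B\|_1,\\
Q_{\alpha,z}(A,B)&\coloneqq\Tr\big|A^{\frac{\alpha}{2z}}B^{\frac{1-\alpha}{2z}}\big|^{2z}.
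\end{align}
On states, $T$ is the trace distance and $D_{\alpha,z}\coloneqq\frac{1}{\alpha-1}\ln Q_{\alpha,z}$ is the $\alpha$-$z$ R\'enyi divergence, which obeys data processing in the range~\eqref{eq:range}~\cite{AD}. The Uhlmann fidelity is $F\coloneqq Q_{1/2,1/2}^2$. The Holevo fidelity is $F_H\coloneqq h^2$, where $h\coloneqq Q_{1/2,1}=\Tr[\sqrt A\sqrt B]$.

For states, it is known that $1-T\leq h$ and $F\leq h$~\cite{ANSV}. These give
\begin{equation}
1-T\leq h^{\kappa},\qquad Q_{\alpha,z}\leq h^{\kappa}.
\label{eq:small}
\end{equation}
To see the second inequality, exchange the states if necessary so that $\alpha\geq1/2$. Then $Q_{\alpha,z}\leq Q_{\alpha,\alpha}\leq F^{1-\alpha}$, because $Q_{\alpha,z}$ is nonincreasing in $z$~\cite{Araki} and $D_{\alpha,\alpha}$ is nondecreasing in $\alpha$~\cite{MDSFT}.

\subsection{Protocols of bounded depth}

\begin{definition}
\label{def:model}
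A \emph{call} is a unitary $\sum_b|b\rangle\langle b|\otimes e^{-iG(\theta^{(b)})}$ for a finite list of parameter vectors $\theta^{(b)}$, or the analogous unitary for $H$, $G^T$, or $H^T$. A \emph{layer} is a tensor product of calls on disjoint registers.

A \emph{circuit of depth $k$} starts from ancillas and thermal samples, applies at most $k$ layers interleaved with known unitaries, and ends with a measurement, after which all quantum registers are discarded. The samples may be copies of $\rho(\theta)$ or of its canonical purification, for any $\theta$.

A \emph{protocol of depth $k$} runs a sequence of such circuits, each chosen using the earlier outcomes and private randomness. Its \emph{cost} is the largest possible total number of calls.
\end{definition}

A protocol \textit{$\eps$-estimates} a quantity if its output is within $\eps$ of it with probability at least $2/3$. If $H_\ell$ is Hermitian and unitary, then $H_\ell=ie^{-i\pi H_\ell/2}$, so that applying controlled-$H_\ell$ or measuring $H_\ell$ takes one call. The same holds for $G_j$. We include transposes and purifications so that the model contains the Wigner--Yanase circuits of~\cite{MPW}.

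\section{Lower bound for protocols of small depth}
\label{sec:lower}

\begin{theorem}
\label{thm:lower}
There are constants $c,C>0$ with the following property. Let $0<\eps<1/2$, $2^n\geq C/\eps^2$, and $k\geq1$. Let $J=K=1$, let $G_1$ be the Pauli operator $X$ on the first qubit, and consider the states $\omega(\theta,0)$ and $\omega(\theta,\pi/2)$. Suppose that, for every Hermitian unitary $H_1$, a protocol of depth $k$ $\eps$-estimates one of the following:
\begin{enumerate}
\item[(a)] $T$, where $\theta>0$ and $k\leq c\tanh(\theta)/\eps$;
\item[(b)] $Q_{\alpha,z}$, where $z$ is not an integer, $\theta\geq C\ln(1/\eps)$, and $k\leq c\,\eps^{-1/(2z)}$;
\item[(c)] $F$, where $\theta\geq C\ln(1/\eps)$ and $k\leq c/\eps$.
\end{enumerate}
Then its cost is at least $c\,2^{n/10}$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

The next two subsections give the ingredients.

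\subsection{Encoding a spectrum in a machine}

Let $W$ be a unitary on $\mathbb C^d$, where $d=2^{n-1}$, and set
\begin{equation}
H_1=|1\rangle\langle0|\otimes W+|0\rangle\langle1|\otimes W^\dagger .
\label{eq:instance}
\end{equation}
Each eigenvector of $W$ determines a qubit block that is invariant under $G_1$ and $H_1$. If the eigenvalue is $\zeta$, then $H_1$ acts on this block as $(\operatorname{Re}\zeta)X+(\operatorname{Im}\zeta)Y$. Both states give the block weight $1/d$. Their Bloch vectors on it have length $\tanh\theta$ and differ by a rotation through $2\arg\zeta$. Hence
\begin{align}
T&=\frac{\tanh\theta}{d}\sum_{\zeta}|\operatorname{Im}\zeta|,\label{eq:T-instance}\\
\lim_{\theta\to\infty}Q_{\alpha,z}&=\frac1d\sum_\zeta|\operatorname{Re}\zeta|^{2z}.\label{eq:Q-instance}
\end{align}
The last summand is a polynomial in $\zeta$ and $\bar\zeta$ exactly when $z$ is an integer.

By a \textit{query} to $W$ we mean a unitary
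\begin{equation}
M(W)=M_0\otimes I+M_1\otimes W+M_{-1}\otimes W^\dagger,
\label{eq:query}
\end{equation}
or the unitary $M(W^T)$, where $M(\zeta)=M_0+\zeta M_1+\bar\zeta M_{-1}$ is a known matrix that is unitary whenever $|\zeta|=1$. Since $e^{-i\phi H_1}=\cos(\phi)I-i\sin(\phi)H_1$, every call to $H$ or $H^T$ is a query. All other operations are independent of $W$. We define depth and cost for query protocols as in Definition~\ref{def:model}.

\subsection{Indistinguishability of spectra with equal low moments}

Let $d$ be even and let $\mu$ be a probability measure on the unit circle. Denote by $\mathcal W(\mu)$ the law of
\begin{equation}
W=U\operatorname{diag}(\zeta_1,\ldots,\zeta_{d/2},1,\ldots,1)\,U^\dagger,
\label{eq:ensemble}
\end{equation}
where $U$ is Haar distributed, each $\zeta_i$ has law $\mu$, and all are independent.

\begin{theorem}
\label{thm:moments}
Suppose that $\int\zeta^m d\mu_+=\int\zeta^m d\mu_-$ for all integers $|m|\leq4k$. For every query protocol of depth $k$ and cost $N$, the acceptance probabilities under $\mathcal W(\mu_+)$ and $\mathcal W(\mu_-)$ differ by $O(N^5/\sqrt d)$, with an absolute implied constant.
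\end{theorem}

\begin{proof}
See Appendix~\ref{app:moments}.
\end{proof}

The dependence on $k$ is optimal up to the factor four, since a Hadamard test of depth $k$ estimates $\Tr[W^k]/d$.

The proof changes one eigenvalue $\zeta$ at a time, as in Lindeberg's replacement method. There are $d/2$ steps, so each must be controlled to accuracy $o(1/d)$. We show that, to this accuracy, the acceptance probability has degree at most $4k$ in $\zeta$. A protocol could reach a higher degree by presenting the eigenvector to several queries in one layer, or by recovering it from the classical record of an earlier circuit. Either ability would let it produce two copies of the eigenvector, in the second case because the record can be used twice.

To bound the probability of this, let $v$ be a uniformly random unit vector in a fixed subspace $\cS\subseteq\mathbb C^d$ of dimension $D\geq2$, and let $P=|v\rangle\langle v|$. A \textit{$v$-gate} is a unitary
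\begin{equation}
I\otimes(I-P)+B\otimes P,
\label{eq:vgate}
\end{equation}
or the same with $P^T$ in place of $P$, where $B$ is a unitary independent of $v$. We call these two forms the two \textit{types}.

\begin{lemma}
\label{lem:clone}
Let the unit vector $\psi$ be prepared from a fixed vector by at most $t$ $v$-gates and any unitaries independent of $v$. For distinct registers $i$ and $j$,
\begin{equation}
\E_v\|P_iP_j\psi\|^2\leq8(t+2)^4/D^2 .
\end{equation}
The same bound holds for $P_i^TP_j^T$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:clone}.
\end{proof}

Lemma~\ref{lem:clone} is a small-probability variant of Aaronson's complexity-theoretic no-cloning theorem~\cite{Aaronson}. Its proof tracks progress through a ladder of subspaces, an idea used by Ambainis for direct product theorems~\cite{Ambainis}.

\section{Quantum algorithms of optimal depth}
\label{sec:upper}

Now let $\omega=\omega(\theta,\phi)$ and $\omega'=\omega(\theta',\phi')$ be any two machines with known parameters.

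\begin{theorem}
\label{thm:upper}
Suppose that an upper bound on $\|G(\theta)\|$ and $\|G(\theta')\|$ is known, and let $0<\eps<1/2$. There are protocols that $\eps$-estimate
\begin{enumerate}
\item[(a)] $T(\omega,\omega')$ and $F(\omega,\omega')$ at depth $O(1/\eps)$;
\item[(b)] $Q_{\alpha,z}(\omega,\omega')$ at depth $O(\eps^{-1/(2z)})$, and at depth $O(1)$ if $z$ is an integer.
\end{enumerate}
They run $O(\eps^{-2-2/\kappa})$ circuits, where $\kappa=1/2$ in (a). Each circuit has one call per layer and uses one copy of $\rho(\theta)$ or $\rho(\theta')$. If the generators are Pauli strings, then the number of gates, given these copies, is polynomial in $n$, $J$, $K$, $1/\eps$, and the $\ell_1$ norms of the parameter vectors.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

Write $\omega=e^{-\cG}/Z$ with $\cG=e^{-iH(\phi)}G(\theta)e^{iH(\phi)}$, and likewise $\omega'=e^{-\cG'}/Z'$. The protocols first estimate $Z/Z'$ by bridge sampling~\cite{Bennett,MW}, applied to two successive energy measurements~\cite{Tasaki,NS}. This works unless the states are nearly orthogonal, in which case~\eqref{eq:small} gives the answer.

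The main difficulty is that the eigenvalues of the states spread over exponentially different scales, so that approximating $|x|$ on all of them at once would take exponential degree. We instead treat one dyadic scale at a time. For $j\in\mathbb Z$, $\tau\in[0,1]$, and $x>0$, define
\begin{align}
e_j(x)&\coloneqq\min\{x,2^{j+1}\}-\min\{x,2^j\},\\
f_{j,\tau}(x)&\coloneqq2^{-j-1}\big(\min\{x,2^j\}+\tau e_j(x)\big).
\end{align}
Then $0<f_{j,\tau}\leq1$ and $\sum_je_j(x)=x$.

Let $A$ and $B$ be positive definite. For the trace distance, set $p=1$, $\Theta=2T$, and
\begin{equation}
Y_{j,\tau}\coloneqq f_{j,\tau}(A)-f_{j,\tau}(B).
\label{eq:YT}
\end{equation}
For the R\'enyi functional, set $p=2z$, $\Theta=2Q_{\alpha,z}$, and
\begin{align}
Y_{j,\tau}&\coloneqq R_{j,\tau}(X\otimes I)R_{j,\tau},\label{eq:YQ}\\
R_{j,\tau}&\coloneqq f_{j,\tau}(A)^{\alpha/p}\oplus f_{j,\tau}(B)^{(1-\alpha)/p},
\end{align}
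where $X\otimes I$ exchanges the two summands. In both cases $p\geq1$ and $Y_{j,\tau}$ is a Hermitian contraction.

\begin{proposition}
\label{prop:slice}
For every integer $m\geq1$ there is a real polynomial $g$ of degree less than $2m$, depending only on $m$ and $p$, such that $|g|\leq3p$ on $[-1,1]$ and
\begin{equation}
S\coloneqq\sum_{j\in\mathbb Z}2^{j+1}\int_0^1d\tau\,\Tr\!\big[g(Y_{j,\tau})\,\partial_\tau Y_{j,\tau}\big]
\label{eq:S}
\end{equation}
satisfies
\begin{equation}
|S-\Theta(A,B)|\leq O(m^{-p})\Tr[A+B].
\end{equation}
If $p$ is an even integer, then $g(x)=px^{p-1}$ gives $S=\Theta(A,B)$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:slice}.
\end{proof}

The error is independent of the dimension because the $j$th step has low rank: it involves only the eigenvalues of $A$ and $B$ above $2^j$. To estimate $S$, a circuit measures the energy of a sample, uses it to draw $j$ at random, and performs a Hadamard test for a polynomial in $Y_{j,\tau}$.

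\section{Petz and sandwiched R\'enyi divergences as special cases}
\label{sec:special}

The Petz and sandwiched divergences used in~\cite{MPW} are $D_{\alpha,1}$ and $D_{\alpha,\alpha}$. Under the promise $Q_{\alpha,z}\geq1/2$, additive estimates of $Q_{\alpha,z}$ and of $D_{\alpha,z}$ determine each other up to a constant factor in the error. Our hard instances satisfy this promise, because the two states agree on the $d/2$ blocks with $\zeta=1$. Under the promise, the Petz divergence therefore has constant threshold depth for every $\alpha\in(0,1)$, while the sandwiched divergence has threshold $\Theta(\eps^{-1/(2\alpha)})$ for every $\alpha\in[1/2,1)$.

At $\alpha=1/2$, these divergences are $-\ln F_H$ and $-\ln F$. They generate the Wigner--Yanase and Fisher--Bures matrices, and Ref.~\cite{MPW} uses the fact that they are within a factor of two of each other to compare those matrices. The same fact gives, under the promise and at constant depth, an estimate of $-\ln F$ to within a factor of two plus any additive error. Removing that factor raises the required depth to $\Theta(1/\eps)$.

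\section{Conclusion}
\label{sec:conclusion}

\subsection{Summary and discussion}

In the black-box model, efficient estimation at constant depth extends from the information matrices of~\cite{MPW} to exactly those functionals $Q_{\alpha,z}$ in the range~\eqref{eq:range} that have integer $z$. The others, and the trace distance, can also be estimated efficiently to additive error, but only at a depth that grows as a power of $1/\eps$, which we have determined. Below that depth, neither parallelism nor classical feedback avoids an exponential worst-case cost. Ref.~\cite{MPW} pointed to the partition function as a possible obstacle. For these additive estimates it causes no difficulty, and the cost in depth comes from the singularity of $|x|^p$ at the origin.

\subsection{Future directions}

We have not optimized the exponent $1/10$ in Theorem~\ref{thm:lower} or the number of circuits in Theorem~\ref{thm:upper}. It also remains to determine how the threshold for the fidelity depends on $\theta$ when $\theta\ll\ln(1/\eps)$, and to treat $\alpha>1$, where $Q_{\alpha,z}$ is unbounded. Finally, our hard generator $H_1$ is nonlocal. It is open whether a similar threshold holds for explicitly given local Hamiltonians under a computational assumption.

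\appendix
\onecolumngrid

\section{Proof of Lemma~\ref{lem:clone}}
\label{app:clone}

Let $v_1,\ldots,v_D$ be the coordinates of $v$ in an orthonormal basis of $\cS$. We regard states as vector-valued functions on the unit sphere, with squared norm $\E_v\|\psi(v)\|^2$. This function space is the orthogonal sum of the spaces $\cH_{r,s}$, $r,s\geq0$, of harmonic polynomials that are homogeneous of degree $r$ in $v$ and of degree $s$ in $\bar v$~\cite{Rudin}. We call $s$ the \textit{level}.

For $f\in\cH_{r,s}$, define
\begin{equation}
f_a^-\coloneqq\frac{1}{D+r+s-1}\,\frac{\partial f}{\partial\bar v_a}\in\cH_{r,s-1},
\qquad
f_a^+\coloneqq v_af-\|v\|^2f_a^- .
\end{equation}
The Laplacian $\sum_b\partial_{v_b}\partial_{\bar v_b}$ maps both $v_af$ and $\|v\|^2f_a^-$ to $\partial f/\partial\bar v_a$. Hence $f_a^+\in\cH_{r+1,s}$, and $v_af=f_a^++f_a^-$ on the sphere. Orthogonality and Euler's identity give
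\begin{equation}
\sum_a\|f_a^-\|^2=\sum_a\langle v_af,f_a^-\rangle=\Big\langle f,\sum_a\bar v_af_a^-\Big\rangle=\frac{s\,\|f\|^2}{D+r+s-1}\leq\frac sD\|f\|^2 .
\end{equation}
Thus the isometry $V\colon f\mapsto|v\rangle\otimes f$ either preserves the level or lowers it by one, and its block from level $s$ to level $s-1$ has norm at most $\sqrt{s/D}$. It follows that $V^\dagger$ and $P=VV^\dagger$ raise the level by at most one, and that their blocks from $s$ to $s+1$ have norm at most $\sqrt{(s+1)/D}$.

Every state that occurs in the preparation of $\psi$ is invariant under $v\mapsto e^{i\chi}v$, so it lies in $\bigoplus_s\cH_{s,s}$. On this subspace, exchanging the roles of $v$ and $\bar v$ shows that $P^T=|\bar v\rangle\langle\bar v|$ obeys the same bounds as $P$. A $v$-gate equals $I+(B-I)\otimes P$ or $I+(B-I)\otimes P^T$. It therefore raises the level by at most one, with a block of norm at most $2\sqrt{(s+1)/D}$. Unitaries independent of $v$ preserve the level.

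After preparing $\psi$, apply $V_j^\dagger$ and then $V_i^\dagger$. In total, at most $t+2$ operations can change the level, and each is a contraction. Let $a_\ell$ and $b_\ell$ be the norms of the components of level at least one and at least two after $\ell$ of them. Then $a_0=b_0=0$ and
\begin{equation}
a_{\ell+1}\leq a_\ell+\frac{2}{\sqrt D},\qquad b_{\ell+1}\leq b_\ell+2\sqrt{\frac2D}\,a_\ell ,
\end{equation}
so that $b_\ell\leq2\sqrt2\,\ell^2/D$. The final function $V_i^\dagger V_j^\dagger\psi$ is multiplied by $e^{-2i\chi}$ under $v\mapsto e^{i\chi}v$. All of its components thus have $s=r+2\geq2$, and
\begin{equation}
\E_v\|P_iP_j\psi\|^2=\E_v\|V_i^\dagger V_j^\dagger\psi\|^2\leq\frac{8(t+2)^4}{D^2}.
\end{equation}
Replacing $v$ by $\bar v$ proves the statement for $P_i^TP_j^T$.

\section{Proof of Theorem~\ref{thm:moments}}
\label{app:moments}

We may assume that $N^5\leq\sqrt d$. Circuits without queries only supply classical randomness, and by averaging we may fix all such randomness. After padding with trivial circuits and purifying the initial states, the protocol has exactly $N$ circuits, each starting from a fixed pure state, and makes at most $N$ queries on every branch.

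\subsection{Dependence on a single eigenvalue}

Let $W_0$ be a fixed unitary that acts as the identity on a subspace $\cS$ of dimension $D$. Draw $v$ uniformly from the unit sphere of $\cS$, and set
\begin{equation}
W=W_0+(\zeta-1)P,\qquad|\zeta|=1 .
\label{eq:rank-one}
\end{equation}
Let $a(\zeta)$ be the acceptance probability averaged over $v$. We prove in the next two subsections that there is a Laurent polynomial $q(\zeta)=\sum_{|m|\leq4k}q_m\zeta^m$ with
\begin{equation}
\sup_{|\zeta|=1}|a(\zeta)-q(\zeta)|=O\!\left(\frac{N^5}{D^{3/2}}+\frac{N^7}{D^2}\right).
\label{eq:one-eigenvalue}
\end{equation}

Since $W_0P=PW_0=P$, every query factors as
\begin{equation}
M(W)=M(W_0)\big[I\otimes(I-P)+B(\zeta)\otimes P\big],\qquad B(\zeta)\coloneqq M(1)^\dagger M(\zeta).
\end{equation}
The same identity holds with $W^T$, $W_0^T$, and $P^T$. Each query is thus a $v$-gate followed by a unitary independent of $v$ and $\zeta$. Both $B(\zeta)$ and $B(\zeta)^\dagger$ are Laurent polynomials of degree at most one, and $B(1)=I$.

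Fix $r\leq N$ and let $y$ denote the record of the first $r-1$ circuits. Write $\pi_v(y)$ and $\pi_0(y)$ for its probability under $W$ and under $W_0$. Let $a_y(v,\zeta)$ be the probability of acceptance when the protocol is resumed from $y$, with circuit $r$ using $W$ and all later circuits using $W_0$. Set $\Delta_y\coloneqq a_y(v,\zeta)-a_y(v,1)$, and note that $a_y(v,1)$ does not depend on $v$. Switching the circuits from $W_0$ to $W$ in order gives
\begin{equation}
a(\zeta)=a(1)+\sum_{r=1}^N\E_v\sum_y\pi_v(y)\Delta_y .
\label{eq:rounds}
\end{equation}

If $U_y$ is the unitary part of circuit $r$, then $a_y=\langle0|U_y^\dagger\Lambda_yU_y|0\rangle$ for an operator $0\leq\Lambda_y\leq I$ independent of $v$ and $\zeta$. Dilating $\Lambda_y$ to a unitary with one more qubit, we can write
\begin{equation}
a_y(v,\zeta)=\langle0|\mathcal U_y|0\rangle .
\label{eq:amplitude}
\end{equation}
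Here $\mathcal U_y$ consists of at most $2N$ $v$-gates, arranged in at most $2k$ layers, and of unitaries independent of $v$ and $\zeta$.

\subsection{Removing the dependence between circuits}

We first show that $\pi_v$ can be replaced by $\pi_0$ in~\eqref{eq:rounds}. Fix $\zeta$.

By deferring measurements, regard the first $r-1$ circuits as one unitary circuit that stores $y$ in a register. A $v$-gate controlled by earlier outcomes is again a $v$-gate, and controlled swaps can move its target to a fixed position. Providing one gate of each type for the $i$th query on every branch, this circuit uses at most $2N$ $v$-gates. Let $\Psi_v$ be its output, and let $\Psi_0$ be its output with the $v$-gates deleted. For a unit vector $\psi$ independent of $v$, both $\E_v\|P\psi\|^2$ and $\E_v\|P^T\psi\|^2$ are at most $1/D$. The hybrid argument~\cite{BBBV} and the reverse triangle inequality therefore give
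\begin{equation}
\E_v\sum_y\Big(\sqrt{\pi_v(y)}-\sqrt{\pi_0(y)}\Big)^2\leq\E_v\|\Psi_v-\Psi_0\|^2\leq\frac{16N^2}{D}.
\label{eq:hellinger}
\end{equation}

Next, delete the $v$-gates in~\eqref{eq:amplitude} one at a time. Let $P_{(i)}$ be the projector, of either type, in the $i$th gate. Deleting that gate changes the amplitude by $\langle\varphi_{y,i}|(B_i-I)\otimes P_{(i)}|\psi_{y,i}\rangle$. Here $\psi_{y,i}$ is obtained by applying the part of the hybrid circuit before the gate to $|0\rangle$, and $\varphi_{y,i}$ by applying the inverse of the part after it. Hence
\begin{equation}
|\Delta_y|\leq2\sum_{i\leq2N}\|P_{(i)}\varphi_{y,i}\|\,\|P_{(i)}\psi_{y,i}\| .
\label{eq:two-sided}
\end{equation}

Fix $i$ and $\pi\in\{\pi_v,\pi_0\}$. Prepare $\Psi_v$ or $\Psi_0$ accordingly. Then, controlled on $y$, prepare $\varphi_{y,i}\otimes\psi_{y,i}$ on fresh registers and move the two target registers to fixed positions. This takes at most $6N$ $v$-gates. Applying Lemma~\ref{lem:clone} once for each type gives
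\begin{equation}
\E_v\sum_y\pi(y)\,\|P_{(i)}\varphi_{y,i}\|^2\,\|P_{(i)}\psi_{y,i}\|^2\leq\frac{16(6N+2)^4}{D^2}.
\end{equation}
By~\eqref{eq:two-sided} and Minkowski's inequality, $\big(\E_v\sum_y\pi(y)\Delta_y^2\big)^{1/2}=O(N^3/D)$ for both choices of $\pi$. Now write $\pi_v-\pi_0=(\sqrt{\pi_v}-\sqrt{\pi_0})(\sqrt{\pi_v}+\sqrt{\pi_0})$. The Cauchy--Schwarz inequality and~\eqref{eq:hellinger} yield $\E_v\sum_y|\pi_v(y)-\pi_0(y)|\,|\Delta_y|=O(N^4/D^{3/2})$. Summing over $r$, we obtain
\begin{equation}
a(\zeta)=a(1)+\sum_{r=1}^N\sum_y\pi_0(y)\,\E_v\Delta_y+O\!\left(\frac{N^5}{D^{3/2}}\right).
\label{eq:decoupled}
\end{equation}
The weights $\pi_0(y)$ do not depend on $\zeta$.

\subsection{Bounding the degree of a layer}

Fix $y$, and consider a layer of $\mathcal U_y$ with $w$ gates,
\begin{equation}
L=\bigotimes_{i=1}^w\big[I\otimes(I-P_{(i)})+B_i\otimes P_{(i)}\big].
\end{equation}
The projectors $P_{(i)}$ commute with each other and with $L$. Let $\Pi$ project onto their joint eigenspaces in which at least two projectors of the same type equal one. Then $\Pi\leq\sum P_{(i)}P_{(j)}$, where the sum is over pairs $i<j$ of the same type. Define the unitary
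\begin{equation}
\widetilde L\coloneqq L(I-\Pi)+\Pi .
\end{equation}
On each joint eigenspace, $\widetilde L$ applies at most two of the $B_i$. It is therefore a Laurent polynomial of degree at most two in $\zeta$.

For fixed $\zeta$, one can implement $\widetilde L$ with $2w$ $v$-gates. First record the value of each $P_{(i)}$ in a clean ancilla, using~\eqref{eq:vgate} with $B=X$. Then apply the appropriate $B_i$ controlled on these ancillas, and finally uncompute the ancillas.

Replace the layers of $\mathcal U_y$ by their modified versions one at a time. Since $L-\widetilde L=\Pi(L-I)\Pi$, one replacement changes~\eqref{eq:amplitude} by at most $2\|\Pi\varphi\|\,\|\Pi\psi\|$, where $\varphi$ and $\psi$ are each prepared with at most $4N$ $v$-gates. By Lemma~\ref{lem:clone} and the Cauchy--Schwarz inequality, the mean of this change is at most $8w^2(4N+2)^4/D^2$. The widths $w$ sum to at most $2N$, so the total is $O(N^6/D^2)$, uniformly in $\zeta$.

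After all replacements, the amplitude is a Laurent polynomial of degree at most $4k$ in $\zeta$, and so is its mean over $v$. Substituting these polynomials in~\eqref{eq:decoupled} proves~\eqref{eq:one-eigenvalue}.

\subsection{Replacing all eigenvalues}

Change the laws of $\zeta_1,\ldots,\zeta_{d/2}$ in~\eqref{eq:ensemble} from $\mu_-$ to $\mu_+$, one at a time. At step $i$, condition on $\zeta_j$ and on the column $U|j\rangle$ for every $j\leq d/2$ with $j\neq i$. Then $v=U|i\rangle$ is uniform on the unit sphere of the orthogonal complement $\cS$ of these columns, which has dimension $D=d/2+1$, and it is independent of $\zeta_i$. Moreover, $W$ has the form~\eqref{eq:rank-one} with $\zeta=\zeta_i$ and
\begin{equation}
W_0=I+\sum_{j\leq d/2,\ j\neq i}(\zeta_j-1)\,U|j\rangle\langle j|U^\dagger .
\end{equation}
The polynomial $q$ has the same mean under $\mu_+$ and $\mu_-$. Step $i$ therefore changes the acceptance probability by at most twice the error in~\eqref{eq:one-eigenvalue}. The sum over the $d/2$ steps is $O(N^5/\sqrt d+N^7/d)$, which is $O(N^5/\sqrt d)$ because $N^5\leq\sqrt d$.

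\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

Set $p=1$ in case (a) and $p=2z$ in case (b), so that $p$ is not an even integer. Let $\mathcal E_r$ be the uniform distance on $[-1,1]$ from $|x|^p$ to the polynomials of degree at most $r$. Bernstein's theorem states that $r^p\mathcal E_r$ has a positive limit~\cite{Bernstein}. Since $\mathcal E_r$ is nonincreasing, there is $b_p>0$ such that $\mathcal E_r\geq b_pr^{-p}$ for all $r\geq1$.

We use the standard dual form of this bound~\cite{LNS,CL}. By the Hahn--Banach and Riesz theorems, some signed measure of total variation one annihilates all polynomials of degree at most $4k$ and integrates $|x|^p$ to $\mathcal E_{4k}$. It annihilates constants, so its positive and negative parts each have mass $1/2$. Doubling them gives probability measures $\nu_\pm$ on $[-1,1]$ with the same first $4k$ moments and
\begin{equation}
\int|x|^p\,d\nu_+-\int|x|^p\,d\nu_-=2\mathcal E_{4k}.
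\end{equation}

Draw $x$ from $\nu_\pm$ and an independent uniform sign $\sigma$. In case (b), let $\mu_\pm$ be the law of $\zeta=x+i\sigma\sqrt{1-x^2}$. In case (a), let it be the law of $i\zeta$. The mean of $\zeta^m$ over $\sigma$ is the Chebyshev polynomial of degree $|m|$ in $x$. Hence $\mu_+$ and $\mu_-$ satisfy the hypothesis of Theorem~\ref{thm:moments} in both cases.

Draw $W$ from $\mathcal W(\mu_\pm)$ and define $H_1$ by~\eqref{eq:instance}. Let $x_1,\ldots,x_{d/2}$ be the underlying samples of $\nu_\pm$, and put $\Sigma\coloneqq d^{-1}\sum_i|x_i|^p$. The means of $\Sigma$ under the two ensembles differ by $\mathcal E_{4k}$, and its variance is at most $1/(8d)$. For $C$ large enough, Chebyshev's inequality shows that $\Sigma$ is within $\eps$ of its mean with probability at least $0.99$.

In case (a), Eq.~\eqref{eq:T-instance} gives $T=\Sigma\tanh\theta$. In case (b), consider the normalized qubit states $\varrho,\varrho'$ on a block with eigenvalue $\zeta$. Each has smaller eigenvalue $\lambda\leq e^{-2\theta}$, and their leading eigenvectors have overlap $|\operatorname{Re}\zeta|$ in absolute value. The operators $\varrho^{\alpha/p}$ and $\varrho'^{(1-\alpha)/p}$ are within $\lambda^{\kappa/p}$, in operator norm, of the projectors onto these eigenvectors. The singular values of their product are thus within $2\lambda^{\kappa/p}$ of $|\operatorname{Re}\zeta|$ and $0$. For $C$ large enough, it follows that
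\begin{equation}
\big|Q_{\alpha,z}(\varrho,\varrho')-|\operatorname{Re}\zeta|^p\big|\leq4p\,e^{-2\kappa\theta/p}\leq\eps .
\end{equation}
The functional $Q_{\alpha,z}$ is additive over direct sums and jointly homogeneous of degree one. For the two machines, we therefore have $|Q_{\alpha,z}-\frac12-\Sigma|\leq\eps$.

Choose $c$ so small that the assumed bound on $k$ implies $\mathcal E_{4k}\tanh\theta\geq7\eps$ in case (a) and $\mathcal E_{4k}\geq7\eps$ in case (b). Under either ensemble, with probability at least $0.66$, the output of the protocol is then within $3\eps$ of a number that depends only on the ensemble. The two numbers are at least $7\eps$ apart. Comparing the output with their midpoint gives acceptance probabilities that differ by at least $0.32$. Theorem~\ref{thm:moments} now forces the cost to be $\Omega(d^{1/10})=\Omega(2^{n/10})$.

For case (c), use the instances of case (b) with $\alpha=z=1/2$. The two states agree on the blocks with $\zeta=1$, so $\sqrt F=Q_{1/2,1/2}\geq1/2$. If $|\widehat F-F|\leq\eps$, then $\max\{\widehat F,1/4\}^{1/2}$ is within $\eps$ of $Q_{1/2,1/2}$, and the preceding argument applies.

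\section{Proof of Proposition~\ref{prop:slice}}
\label{app:slice}

\subsection{Choice of the polynomial}

Let $g_*(x)\coloneqq p|x|^{p-1}\sgn x$ be the derivative of $|x|^p$, and let $\varphi(u)\coloneqq g_*(\cos u)$. Fix an integer $r>p$, and consider the $r$th finite difference of $\varphi$ with step $t$. Within distance $2rt$ of a zero of the cosine, it is $O(t^{p-1})$. At distance $s>2rt$ from the nearest zero, it is $O(t^rs^{p-1-r})$. Its $L^1$ norm is therefore $O(t^p)$.

We use two classical facts~\cite{DL}. First, by the Jackson--Stechkin theorem, the $L^1$ distance from $\varphi$ to the trigonometric polynomials of degree $m$ is at most a constant, depending on $r$, times the supremum of this norm over $t\leq1/m$. The distance is thus $O(m^{-p})$. Second, the de la Vall\'ee Poussin mean of $\varphi$ has degree less than $2m$, has sup norm at most $3\|\varphi\|_\infty$, and has $L^1$ error at most four times that distance.

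This mean is even, so it equals $g(\cos u)$ for a real polynomial $g$. Hence $|g|\leq3p$ on $[-1,1]$ and
\begin{equation}
\eta\coloneqq\int_{-1}^1|g(x)-g_*(x)|\,dx=O(m^{-p}).
\end{equation}
If $p$ is an even integer, we may instead take $g=g_*$, for which $\eta=0$.

\subsection{Error of the sum over scales}

In both cases, the definition of $Y_{j,\tau}$ and the homogeneity of $\Theta$ give
\begin{equation}
2^{j+1}\Tr|Y_{j,0}|^p=\Theta_j,\qquad2^{j+1}\Tr|Y_{j,1}|^p=\Theta_{j+1},\qquad\Theta_j\coloneqq\Theta\big(\min\{A,2^j\},\min\{B,2^j\}\big).
\end{equation}
For~\eqref{eq:YQ}, this uses the fact that the eigenvalues of $Y_{j,\tau}$ are the singular values of its off-diagonal block, taken with both signs. We have $\Theta_j\to0$ as $j\to-\infty$ and $\Theta_j=\Theta(A,B)$ for large $j$, so $\Theta(A,B)=\sum_j(\Theta_{j+1}-\Theta_j)$. Let $\Phi(x)\coloneqq|x|^p-\int_0^xg$. Carrying out the integrals in~\eqref{eq:S} yields
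\begin{equation}
\Theta(A,B)-S=\sum_j2^{j+1}\Tr\big[\Phi(Y_{j,1})-\Phi(Y_{j,0})\big].
\label{eq:error-sum}
\end{equation}

Let $n_j$ be the number of eigenvalues of $A\oplus B$ that exceed $2^j$. Since $e_j$ vanishes on $(0,2^j]$, the operator $Y_{j,1}-Y_{j,0}$ has rank at most $2n_j$. By the min--max principle, for every $x$, the numbers of eigenvalues of $Y_{j,1}$ and $Y_{j,0}$ above $x$ differ by at most $2n_j$. The trace in~\eqref{eq:error-sum} is the integral over $[-1,1]$ of this difference against $\Phi'=g_*-g$. It is therefore at most $2n_j\eta$ in absolute value. Finally, $\sum_{j:2^j<\lambda}2^j\leq2\lambda$ for every $\lambda>0$. We conclude that
\begin{equation}
|\Theta(A,B)-S|\leq4\eta\sum_j2^jn_j\leq8\eta\Tr[A+B].
\end{equation}

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

It suffices to reach error $O(\eps)$ and then rescale $\eps$. The claim for $F$ follows by squaring an estimate of $Q_{1/2,1/2}\in[0,1]$. For $T$ we use~\eqref{eq:small} with $\kappa=1/2$.

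\subsection{Subroutines}

One call turns a copy of $\rho(\theta)$ into $\omega$, and three calls implement $\sum_t|t\rangle\langle t|\otimes e^{-it\cG}$. The same is true for $\omega'$ and $\cG'$. We use the following standard subroutines, with an accuracy $\iota$ equal to a sufficiently high fixed power of $\eps$.

\begin{enumerate}
\item Phase estimation~\cite{Cleve} uses one such time-controlled evolution, with times up to $\operatorname{poly}(1/\iota)$ and a time step set by the known norm bound. It leaves each eigenvector of $\cG$ unchanged, and it returns the energy to within $\iota$ with probability at least $1-\iota$.

\item Let $f\colon\mathbb R\to[-1,1]$ be $O(1)$-Lipschitz. Running phase estimation coherently, rotating an ancilla, and uncomputing gives a block encoding of $f(\cG)$ with error $O(\iota)$, using $O(1)$ calls.

\item Let $g$ be a real polynomial of degree $m$ with $|g|\leq1/2$ on $[-1,1]$. Given a block encoding of a Hermitian contraction $Y$ with error $O(\iota)$, one can block encode $g(Y)$ with error $O(m\sqrt\iota)$, using the given encoding and its inverse $O(m)$ times~\cite[Theorem~56]{GSLW}. A Hadamard test then produces a random sign whose mean is the expectation of $g(Y)$ in the input state, up to this error.
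\end{enumerate}

The value of $\iota$ affects the durations of the calls but not their number.

\subsection{Estimating the ratio of partition functions}

Let $(E_a,|a\rangle)$ and $(E_b',|b'\rangle)$ be the eigenpairs of $\cG$ and $\cG'$. Measuring $\cG$ and then $\cG'$ on $\omega$ gives $(E_a,E_b')$ with probability $e^{-E_a}|\langle a|b'\rangle|^2/Z$. The random variable $\xi\coloneqq e^{(E_a-E_b')/2}$ satisfies
\begin{equation}
\E\,\xi=\sqrt{Z'/Z}\;h,\qquad\E\,\xi^2=Z'/Z,\qquad h=\Tr\!\big[\sqrt\omega\sqrt{\omega'}\big].
\end{equation}
Define $\xi'$ in the same way with the two machines exchanged. Set $h_0\coloneqq\eps^{1/\kappa}$ and $\delta\coloneqq\eps h_0/8$. Average $O(\delta^{-2})$ samples of each variable, and write the averages as $\bar\xi=\sqrt{Z'/Z}\,h_1$ and $\bar\xi'=\sqrt{Z/Z'}\,h_2$.

By Chebyshev's inequality, $h_1$ and $h_2$ are both within $\delta/2$ of $h$ with probability at least $0.95$. If the energies come from phase estimation, then every sample is multiplied by a factor in $[e^{-\iota},e^\iota]$, except with total probability $O(\iota/\delta^2)$. So, with probability at least $0.9$, the values actually obtained satisfy $|h_1-h|\leq\delta$ and $|h_2-h|\leq\delta$. We condition on this event. This stage uses $O(\eps^{-2-2/\kappa})$ circuits of constant depth.

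The computable number $(\bar\xi\bar\xi')^{1/2}=(h_1h_2)^{1/2}$ is within $\delta$ of $h$. If it is at most $h_0/2$, then $h\leq h_0$. By~\eqref{eq:small}, the outputs $T=1$ and $Q_{\alpha,z}=0$ are then correct to within $\eps$. Otherwise $h_1\geq h_0/2-2\delta\geq h_0/4$, and we define
\begin{equation}
A\coloneqq e^{-\cG}=Z\omega,\qquad B\coloneqq(\bar\xi'/\bar\xi)\,e^{-\cG'}=\gamma Z\omega',\qquad\gamma\coloneqq h_2/h_1 .
\end{equation}
These are known functions of $\cG$ and $\cG'$, although $Z$ and $\gamma$ are unknown. Since $|\gamma-1|\leq8\delta/h_0=\eps$, we have
\begin{equation}
\Theta(A,B)/Z=\Theta(\omega,\gamma\omega')=\Theta(\omega,\omega')+O(\eps).
\end{equation}
Apply Proposition~\ref{prop:slice} with $m=\lceil\eps^{-1/p}\rceil$, or with the exact polynomial if $p$ is an even integer. Because $\Tr[A+B]\leq3Z$, it remains to estimate $S/Z$ to within $O(\eps)$.

\subsection{Estimating the sum over scales}

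For the trace distance, Eq.~\eqref{eq:YT} gives
\begin{equation}
2^{j+1}\Tr\!\big[g(Y_{j,\tau})\partial_\tau Y_{j,\tau}\big]=\Tr\!\big[g(Y_{j,\tau})e_j(A)\big]-\Tr\!\big[g(Y_{j,\tau})e_j(B)\big].
\label{eq:integrand-T}
\end{equation}
For the R\'enyi functional, $\partial_\tau Y_{j,\tau}=\Gamma Y_{j,\tau}+Y_{j,\tau}\Gamma$, where $\Gamma\coloneqq(\partial_\tau R_{j,\tau})R_{j,\tau}^{-1}$ commutes with $R_{j,\tau}$. Wherever $e_j$ is nonzero we have $f_{j,\tau}\geq1/2$. With $\beta_{j,\tau}\coloneqq\min\{2,1/f_{j,\tau}\}$, we therefore obtain
\begin{equation}
2^{j+1}\Tr\!\big[g(Y_{j,\tau})\partial_\tau Y_{j,\tau}\big]
=\frac2p\Tr\!\Big[Y_{j,\tau}\,g(Y_{j,\tau})\Big(\alpha\,\beta_{j,\tau}(A)e_j(A)\oplus(1-\alpha)\,\beta_{j,\tau}(B)e_j(B)\Big)\Big].
\label{eq:integrand-Q}
\end{equation}
In either case, write $S=S_A+S_B$, where $S_A$ collects the terms containing $e_j(A)$ and $S_B$ collects those containing $e_j(B)$.

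For each $x>0$, the numbers $w_j(x)\coloneqq e_j(x)/x$ form a probability distribution on $\mathbb Z$. Take a copy of $\omega$, measure its energy $E$, draw $j$ with probability $w_j(e^{-E})$, and draw $\tau$ uniformly from $[0,1]$. With exact energies, the unnormalized state left by the outcome $j$ is $w_j(A)\omega=e_j(A)/Z$.

For~\eqref{eq:integrand-T}, perform a Hadamard test for $g(Y_{j,\tau})/(6p)$ and multiply the sign by $6p$. For~\eqref{eq:integrand-Q}, adjoin a qubit that selects the first summand, perform a Hadamard test for $Y_{j,\tau}g(Y_{j,\tau})/(6p)$, and multiply the sign by $12\alpha\,\beta_{j,\tau}(e^{-E})$. In both cases, the result is bounded by a constant and has mean $S_A/Z$. The analogous circuit on $\omega'$, using the eigenvalues of $B$, has mean $S_B/(\gamma Z)$. This mean is bounded by a constant and $|\gamma-1|\leq\eps$, so the two means add up to $S/Z+O(\eps)$. Averaging $O(\eps^{-2})$ runs of each circuit estimates their sum to within $\eps$ with probability at least $0.9$.

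It remains to check the implementation. The function $f_{j,\tau}$ is concave and nondecreasing, and it tends to zero at the origin, so $\ln f_{j,\tau}(x)$ is $1$-Lipschitz in $\ln x$. Hence $f_{j,\tau}$, the powers of it in $R_{j,\tau}$, and $\beta_{j,\tau}$ are $O(1)$-Lipschitz functions of the energy, uniformly in $j$ and $\tau$. The distribution $(w_j(x))_j$ is $2$-Lipschitz in $\ln x$ in the $\ell_1$ norm, because its derivative is $(e_j'(x)-w_j(x))_j$, a difference of two probability distributions. Inexact energy measurements thus change the means by $O(\iota)$.

The operator in~\eqref{eq:YT} is the average of $2f_{j,\tau}(A)-I$ and $I-2f_{j,\tau}(B)$. The operator in~\eqref{eq:YQ} is a product of $X\otimes I$ and two copies of $R_{j,\tau}$. By the second subroutine, both have block encodings with $O(1)$ calls and error $O(\iota)$. By the third, each circuit makes $O(1+\deg g)$ calls. This is $O(\eps^{-1/p})$ in general and $O(1)$ if $p=2z$ is an even integer. The two stages together succeed with probability at least $0.8$.

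Finally, $w_j(x)$ vanishes for $2^j\geq x$ and decays geometrically as $j$ decreases, so $j$ can be sampled efficiently. Every call evolves under $G(\theta)$, $G(\theta')$, $H(\phi)$, or $H(\phi')$ for time at most $\operatorname{poly}(1/\eps)$. For Pauli generators, standard Hamiltonian simulation~\cite{GSLW} then gives the stated gate count.

\end{document}
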